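\documentclass[11pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\Sol}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Melting with Stokes convection]{Uniqueness and Lipschitz stability for boundary control of a melting problem with Stokes convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one-phase melting in two and three dimensions, where the melt moves by quasi-static buoyancy-driven Stokes flow (infinite Prandtl number) and the solid is held at rest. The control is a bounded non-negative heat flux of bounded variation in time, and the rest of the boundary is insulated. Initially the heater is covered by liquid, and the temperature satisfies a non-degeneracy condition and a compatibility condition. We prove that the sharp-interface problem has exactly one bounded weak solution in the usual parabolic energy class, on any time interval and at any Rayleigh number. The time at which a point melts is a Lipschitz function of the control, uniformly in space. No regularity of the evolving free boundary is assumed, so the solid may split or vanish. Updating the velocity only at discrete times, with the energy equation solved exactly in between, gives a first-order error. As a consequence, optimal tracking controls exist, and those of the decoupled model are optimal for the coupled one up to a first-order error.
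\end{abstract}

\maketitle

\section{Introduction}

When a solid is melted from a heated wall, buoyancy sets the melt in motion. The flow shapes the melting front, and the front determines the region available to the flow. Mezzan and Tber \cite{MT} studied the control of such a process by a non-negative boundary heat flux, taking the velocity as a given field. They pointed out that realistic applications require a coupling with the momentum and mass equations. Adjoint-based optimization of a coupled model has since been carried out numerically \cite{Fullana}. Any such approach presupposes that the control determines the state, also after the solid has broken into pieces or some pieces have disappeared. Our goal is to prove this, with a Lipschitz estimate, for creeping flows.

Weak solutions of sharp-interface models with flow in the liquid were constructed by Cannon, DiBenedetto and Knightly \cite{CDK1,CDK2}, DiBenedetto and Friedman \cite{DF}, and DiBenedetto and O'Leary \cite{DO}. Their mushy region was analyzed in \cite{OLeary}. Classical solutions exist for a short time \cite{KT}. Barbu, Ciotir and Danaila \cite{BCD} proved well-posedness when the velocity is prescribed, and treated the Navier--Stokes coupling after smoothing the enthalpy. For singularities and stability of the front without convection we refer to \cite{FRS,PV}. To our knowledge, uniqueness of global weak solutions has not been established for the coupled sharp-interface problem, even with Stokes flow in the plane. The coupling destroys the comparison principle, and the Stokes velocity does not depend in a Lipschitz way on a rough domain. It can even jump when a thin sheet of solid melts away.

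We prove uniqueness and Lipschitz stability for one-phase melting with quasi-static Stokes flow in dimensions two and three (Theorem \ref{thm:main}). The assumptions concern the initial temperature and the controls, and involve no smallness. The same estimate gives first-order convergence of a decoupled scheme. Each step of this scheme is a melting problem with a given velocity, as in \cite{MT}. The consequences for optimal control are stated in Theorem \ref{thm:control}.

Our strategy starts from the sign structure exploited in \cite{MT}: with a non-negative flux the temperature stays non-negative. The solid can then only shrink, so the Stokes solution operators form an increasing family of orthogonal projections. We measure the distance between two solutions by the smallest time delay $\delta$ after which each has overtaken the other. By orthogonality, the time integral of the difference of the velocities is of order $\delta$, whatever the shape of the solid. An inequality of Lieb \cite{Lieb} for orthonormal functions converts this into a bound on the convected heat. A maximum principle weighted by the temperature then returns a bound on the delay.

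Several tools are classical. We use Duvaut's time integral of the temperature \cite{Duvaut}, the derivation of quadratic growth from Harnack's inequality in the obstacle problem \cite{Caffarelli}, and the iterations of De Giorgi and Moser. The weighted maximum principle is in the spirit of intrinsic ultracontractivity \cite{DS}. The estimate of the convected heat combines Rademacher--Menshov chaining with the idea of Young's integral \cite{Young}.

\section{State equation}

\subsection*{Mathematical model}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, let $T>0$ and put $Q=\Omega\times(0,T)$. A heat flux $u\ge0$ acts on a non-empty closed part $\Gamma_C$ of the boundary, and the remaining part $\Gamma_N$ is insulated. The temperature $y$, the solid fraction $\xi$, the velocity $v$ and the pressure $\pi$ satisfy
\[
\tag{$\mathcal M$}
\left\{\begin{array}{ll}
\partial_ty+v\cdot\nabla y-\Delta y=\partial_t\xi & \text{in }Q,\\
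y\ge0,\quad 0\le\xi\le1,\quad \xi y=0 & \text{in }Q,\\
-\Delta v+\nabla\pi=f+yg,\quad \nabla\cdot v=0 & \text{in the liquid},\\
v=0 & \text{in the solid and on }\partial\Omega,\\
\partial_ny=u\ \text{ on }\Gamma_C,\quad \partial_ny=0\ \text{ on }\Gamma_N,\\
y(0)=y_0,\quad \xi(0)=\xi_0 & \text{in }\Omega.
\end{array}\right.
\]
The vector $g\in\mathbb R^d$, whose length is the Rayleigh number, and the stirring force $f\in L^2(\Omega)^d$ are arbitrary. The term $v\cdot\nabla\xi=\nabla\cdot(\xi v)$ of \cite{MT} vanishes here because the solid is at rest.

\subsection*{Time discretization}

For a step $\tau\in(0,T]$ put $t^n=n\tau$. In the decoupled scheme the Stokes problem is solved at time $t^n$, and the resulting velocity is used in the energy equation on $[t^n,t^{n+1})$. We write $\sigma_\tau(t)=\tau\lfloor t/\tau\rfloor$ and $\sigma_0(t)=t$, so that $\tau=0$ stands for the coupled problem $(\mathcal M)$.

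\subsection*{Variational formulation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $(\cdot,\cdot)_{\Gamma_C}$ for the inner product of $L^2(\Gamma_C)$. Let
\[
\V=H^1(\Omega),\qquad \mathcal W=L^2(0,T;\V)\cap H^1(0,T;\V'),\qquad
\Sol=\{\psi\in H^1_0(\Omega)^d:\nabla\cdot\psi=0\},
\]
with $\|\psi\|_\Sol=\|\nabla\psi\|$. The Stokes velocity $\mathcal By\in\Sol$ in the absence of solid is defined by
\[
(\nabla\mathcal By,\nabla\psi)=(f+yg,\psi)\qquad\forall\psi\in\Sol .
\]
The map $\mathcal B$ is affine and extends to a Lipschitz map from $\V'$ to $\Sol$. Given $\xi(t)$, let $P(t)$ be the orthogonal projection of $\Sol$ onto $\{\psi\in\Sol:\xi(t)\psi=0\text{ a.e.}\}$. The weak solution of the Stokes problem in the liquid is then $P(t)\mathcal By(t)$.

For $\tau\in[0,T]$, a \emph{solution} is a triple $y\in\mathcal W\cap L^\infty(Q)$, $\xi\in H^1(0,T;\V')\cap L^\infty(Q)$, $v\in L^\infty(0,T;\Sol)$ such that
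\[
\tag{$\mathcal{WF}^\tau$}
\left\{\begin{array}{l}
\langle\partial_t(y-\xi),\phi\rangle+(\nabla y-yv,\nabla\phi)=(u,\phi)_{\Gamma_C}\qquad\forall\phi\in\V,\ \text{a.e. }t,\\
y\ge0,\quad0\le\xi\le1,\quad\xi y=0,\quad y(0)=y_0,\quad\xi(0)=\xi_0,\\
v(t)=P(\sigma_\tau(t))\,\mathcal By(\sigma_\tau(t)).
\end{array}\right.
\]
Since $y$ is continuous in $L^2(\Omega)$ and $\xi$ is weak-$*$ continuous, the constraints hold at every time. Inequalities between functions of $x$ are understood almost everywhere.

We assume that, for some constants $M\ge1$ and $r_0,\gamma_0>0$:
\begin{itemize}
\item[(A1)] $y_0\in\V$, $0\le y_0\le M$, $\xi_0=\one_{\{y_0=0\}}$, and $y_0\ge1/M$ in the layer $\Omega_C=\{x\in\Omega:\operatorname{dist}(x,\Gamma_C)<r_0\}$;
\item[(A2)] $\int_{\{y_0>0\}}y_0^{-\gamma_0}\,dx\le M$;
\item[(A3)] $(\nabla y_0,\nabla\phi)\le M(y_0,\phi)+M(1,\phi)_{\Gamma_C}$ for all $0\le\phi\in\V$.
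\end{itemize}
These conditions hold for classical data. For instance, take a smooth solid body compactly contained in $\Omega$, and let $y_0$ be $C^2$ on the closure of the liquid and positive there except on the front. It then suffices that $\partial_ny_0=0$ on $\Gamma_N$ and that the usual compatibility condition $\Delta y_0=|\nabla y_0|^2>0$ holds on the front.

Fluxes are measured in the norm
\[
\|u\|_*=\sup\{(u,\phi)_{\Gamma_C}:\|\phi\|_{W^{1,6/5}(\Omega)}\le1\}\le C\|u\|_{L^4(\Gamma_C)} .
\]
The admissible set $\mathcal U$ consists of the measurable $u$ with $0\le u\le M$ for which $t\mapsto u(t)$ has total variation at most $M$ in this norm. Controls that are piecewise constant in time are allowed.

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)}. For every $u\in\mathcal U$ and $\tau\in[0,T]$, problem $(\mathcal{WF}^\tau)$ has exactly one solution. Its solid fraction takes only the values $0$ and $1$ and is non-increasing in time, so that
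\[
\Theta(x)=\int_0^T\xi(x,t)\,dt
\]
is the melting time of $x$, truncated at $T$. The solutions associated with $(u_1,\tau_1)$ and $(u_2,\tau_2)$ satisfy
\begin{equation}\label{eq:main}
\|\Theta_1-\Theta_2\|_\infty+\|y_1-y_2\|_{L^2(0,T;\V')}
+\max_{0\le t\le T}\Big\|\int_0^t(v_1-v_2)\,ds\Big\|_\Sol\le C\rho,
\end{equation}
where
\[
\rho=\tau_1+\tau_2+\int_0^T\|u_1-u_2\|_*\,dt
\]
and $C$ depends only on $\Omega,\Gamma_C,T,f,g,M,r_0,\gamma_0$.
\end{thm}

Taking $\tau_1=\tau_2=0$ gives Lipschitz dependence on the control. Taking $u_1=u_2$ and $\tau_2=0$ gives first-order convergence of the decoupled scheme.

The proof occupies the next two sections, except for existence when $\tau>0$, which is deferred to Appendix A. In these sections the positive constants $c,C$ depend on the data and on a bound for the temperatures under consideration in $\mathcal W\cap L^\infty(Q)$. They do not depend otherwise on $u$ or $\tau$. In particular $\|v(t)\|_6\le C\|v(t)\|_\Sol\le C$. We fix the exponents
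\[
p=\tfrac{11}2,\qquad q=\tfrac{22}7,\qquad\alpha=\tfrac1p,\qquad\tfrac16<\beta<\alpha,
\]
and note that $\frac1p+\frac1q=\frac12$ and $3<q<\frac{10}3$.

\section{A weighted maximum principle}

\subsection*{Structure of solutions}

Let $(y,\xi,v)$ be a solution. For $t<0$ we set $y=y_0$, $\xi=\xi_0$, $P=P(0)$, $v=0$ and $u=M$. For all $t\le T$ we define
\[
w(t)=\int_0^ty\,ds,\qquad F(t)=\int_0^tyv\,ds,\qquad U(t)=\int_0^tu\,ds .
\]
Integration of the energy equation gives, for $0\le t\le T$ and $\phi\in\V$,
\begin{equation}\label{eq:int}
(y(t)-\xi(t)-y_0+\xi_0,\phi)+(\nabla w(t)-F(t),\nabla\phi)=(U(t),\phi)_{\Gamma_C}.
\end{equation}
A tilde denotes a delay by some $k\ge0$, as in $\tilde y(t)=y(t-k)$. By (A3), for a.e. $t\in(0,T)$ and all $0\le\phi\in\V$,
\begin{equation}\label{eq:shift}
\langle\partial_t\tilde y,\phi\rangle+(\nabla\tilde y-\tilde y\tilde v,\nabla\phi)
\le\langle\partial_t\tilde\xi,\phi\rangle+(\tilde u,\phi)_{\Gamma_C}+M\one_{\{t<k\}}(\tilde y,\phi).
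\end{equation}

\begin{lem}\label{lem:structure}
For a.e. $t$, one has $\langle\partial_t\xi(t),\phi\rangle=0$ for all $\phi\in\V$ with $\xi(t)\phi=0$. Moreover, $\xi$ is non-increasing in time and
\begin{equation}\label{eq:xi}
\xi(t)=\xi_0\one_{\{w(t)\le0\}}\qquad\text{for all }t\le T.
\end{equation}
\end{lem}

\begin{proof}
For the first claim we may assume $\phi\ge0$. Then $s\mapsto(\xi(s),\phi)$ is non-negative and vanishes at $s=t$. The claim follows at each $t\in(0,T)$ where $\xi$ is differentiable in $\V'$.

Let $H_\varepsilon(r)=\min\{1,(1-r/\varepsilon)^+\}$ and $0\le\phi\in C_c^\infty(Q)$. We apply the first claim to $\phi(1-H_\varepsilon(y))$ and use $H_\varepsilon'\le0$ to get
\[
\langle\partial_t\xi,\phi\rangle=\langle\partial_t\xi,\phi H_\varepsilon(y)\rangle
\le\langle\partial_ty,\phi H_\varepsilon(y)\rangle+(H_\varepsilon(y)\nabla y,\nabla\phi+\phi v).
\]
The time integral of the first term on the right is $-\int_Q\partial_t\phi\int_0^yH_\varepsilon=O(\varepsilon)$. Also $H_\varepsilon(y)\nabla y\to0$ in $L^2(Q)$. Hence $\partial_t\xi\le0$.

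Formula \eqref{eq:xi} is clear for $t\le0$. For $t>0$, monotonicity gives $\xi(t)w(t)=0$. By \eqref{eq:int},
\[
\Delta w(t)=y(t)-y_0+\xi_0-\xi(t)+\int_0^tv\cdot\nabla y\,ds\in L^{3/2}(\Omega).
\]
Thus $w(t)\in W^{2,3/2}_{\rm loc}(\Omega)$, and $\Delta w(t)=0$ a.e. on $\{w(t)=0\}$. On that set $y(s)$ vanishes for all $s\in[0,t]$, and $\nabla y(s)$ for almost all such $s$. Therefore $\xi(t)=\xi_0=1$ there.
\end{proof}

\subsection*{Non-degeneracy of the temperature}

The next lemma takes the place of free boundary regularity.

\begin{lem}\label{lem:nondeg}
One has $y\ge c$ in $\Omega_C\times[0,T]$. There is $\gamma\in(0,\gamma_0]$, with the same dependence as $C$, such that
\begin{equation}\label{eq:moment}
\int_{Q\cap\{y>0\}}y^{-\gamma}\,dx\,dt\le C .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{eq:cube}
y(s)^3\le Cy(t)\qquad\text{for }0\le s\le t\le T.
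\end{equation}
Consider a delay $k$ for which $\tilde y\ge c$ in $\Omega_C\times[0,T]$. Put $Y=y+\varepsilon$ and $R=\tilde y^3/Y$. The Hessian of $R$ with respect to $(\tilde y,y)$, evaluated on the gradients, equals
\[
\frac{6\tilde y}Y|\nabla\tilde y|^2-\frac{6\tilde y^2}{Y^2}\nabla\tilde y\cdot\nabla y+\frac{2\tilde y^3}{Y^3}|\nabla y|^2\ \ge\ \frac R2\,\frac{|\nabla y|^2}{Y^2}.
\]
For an integer $n\ge2$, test \eqref{eq:shift} with $3nR^{n-1}\tilde y^2/Y$ and the equation of $y$ with $-nR^n/Y$. The latter function vanishes where $\xi=1$, since $\tilde\xi\ge\xi$. By Lemma \ref{lem:structure} both latent heat terms can be dropped. Adding, and using $\int_\Omega\tilde v\cdot\nabla R^n=0$, we obtain
\begin{multline*}
\frac d{dt}\int_\Omega R^n+2\|\nabla R^{n/2}\|^2+\frac n2\int_\Omega R^n\frac{|\nabla y|^2}{Y^2}\\
\le n\int_\Omega R^n|v-\tilde v|\frac{|\nabla y|}Y+Cn\int_\Omega R^n+Cn\int_{\Gamma_C}R^n .
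\end{multline*}
We use Young's inequality, the bound $\|v-\tilde v\|_6\le C$, and $\|z\|_3^2+\|z\|_{L^2(\Gamma_C)}^2\le C\|z\|\|z\|_\V$. This gives
\[
\frac d{dt}\|R^{n/2}\|^2+\|\nabla R^{n/2}\|^2\le Cn^2\|R^{n/2}\|^2 .
\]
Since $R(0)\le M^2$, the Moser--Alikakos iteration \cite{Alikakos} yields $R\le C$, uniformly in $\varepsilon$ and $k$.

We first take $k=T$, so that $\tilde y=y_0$. This gives $y\ge cy_0^3$, and hence $y\ge c$ in $\Omega_C$. Every delay is therefore allowed, and \eqref{eq:cube} follows.

\emph{Step 2.} Fix $t>0$ and write $w=w(t)$, $F=F(t)$. Let $x\in\Omega\setminus\Omega_C$, and let $B_r$ be the intersection of $\Omega$ with the ball of radius $r$ centered at $x$. Since $\partial_t\xi\le0$, the temperature is a subsolution. We apply estimate (B2) of Appendix B for $s\ge r^2$, and the bound $y\le C$ for $s<r^2$. For small $r$ this gives
\begin{equation}\label{eq:Floc}
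\|F\|_{L^6(B_r)}\le C\int_0^t\sup_{B_r}y(s)\,ds\le C\Big(r^2+\sup_{B_{\kappa r}}w\Big).
\end{equation}
Let $\mu=\inf_{B_r}w$. Harnack's inequality (B1), applied to \eqref{eq:int}, now shows that
\[
\sup_{B_\ell}w\le C(\mu+\ell^2)+C\ell^{1/2}\sup_{B_{\kappa^2\ell}}w\qquad\text{for }r\le\ell\le r_1,
\]
provided $r_1$ is small. The finite number $S=\sup_{\ell\ge r}(\mu+\ell^2)^{-1}\sup_{B_\ell}w$ thus satisfies $S\le Cr_1^{-2}+C\kappa^4r_1^{1/2}S$. Fixing $r_1$ small enough, we conclude that
\begin{equation}\label{eq:growth}
\sup_{B_\ell}w\le C\Big(\inf_{B_r}w+\ell^2\Big)\qquad\text{for }0<r\le\min\{\ell,r_1\}.
\end{equation}

Suppose $w(x)>0$ and take $r=c\sqrt{w(x)}$ with $c$ small. By \eqref{eq:growth}, $w$ is comparable to $r^2$ in $B_{10r}$. By \eqref{eq:Floc} and \eqref{eq:growth}, $\int_{B_{10r}}|F|^2\le Cr^{4+2d/3}\le Cr^{d+2}$. Caccioppoli's inequality for \eqref{eq:int} then gives
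\[
\int_{B_{5r}}\big(|\nabla w|^2+|F|^2\big)\le Cr^{d+2}\le Cr^2|B_r| .
\]
By Vitali's lemma, a disjoint family of these sets $B_r$ can be chosen so that the sets $B_{5r}$ cover $\{w>0\}\setminus\Omega_C$. On $\{w=0\}$ both $\nabla w$ and $F$ vanish. In $\Omega_C$ we use $w\ge ct$ and $\|\nabla w\|^2+\|F\|^2\le Ct$. Hence, for $0<\theta<1$,
\begin{equation}\label{eq:whitney}
\int_\Omega\frac{|\nabla w|^2+|F|^2}{(w+\varepsilon)^{1+\theta}}\le CI_\varepsilon+Ct^{-\theta},
\qquad I_\varepsilon:=\int_{\{w>0\}}(w+\varepsilon)^{-\theta},
\end{equation}
with $C$ independent of $\theta$, $\varepsilon$ and $t$.

\emph{Step 3.} Let $3\theta\le\gamma_0$ and $\phi=(w+\varepsilon)^{-\theta}$. Since $w\ge cty_0^3$, assumptions (A1) and (A2) give
\[
\int_{\{y_0>0\}}\phi+(U(t),\phi)_{\Gamma_C}\le Ct^{-\theta}.
\]
By \eqref{eq:xi}, $\xi_0-\xi(t)$ is the indicator function of $\{y_0=0,\ w>0\}$. Testing \eqref{eq:int} with $\phi$ and using \eqref{eq:whitney}, we find
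\[
I_\varepsilon\le\theta\int_\Omega\frac{(\nabla w-F)\cdot\nabla w}{(w+\varepsilon)^{1+\theta}}+Ct^{-\theta}\le C\theta I_\varepsilon+Ct^{-\theta}.
\]
We fix $\theta$ so small that the first term is absorbed, and let $\varepsilon\to0$. Thus $\int_{\{w>0\}}w^{-\theta}\le Ct^{-\theta}$. Finally $w(t)^3\le Cy(t)$ by \eqref{eq:cube}, and $\{y(t)>0\}\subset\{w(t)>0\}$. So \eqref{eq:moment} holds with $\gamma=\theta/3$.
\end{proof}

For $h\ge0$ and $0\le\phi\in\V$ we put
\[
N(h,\phi)=\|h(\phi+|\nabla\phi|)\|_{6/5}\le C\|h\one_{\{\phi>0\}}\|_3\,\|\phi\|_\V .
\]
Using a cut-off function supported in $\overline{\Omega_C}$, where $y\ge c$, we get for every $t\le T$ and every boundary flux $j$
\begin{equation}\label{eq:trace}
(j,\phi)_{\Gamma_C}\le C\|j\|_*\,N(y(t),\phi).
\end{equation}

\subsection*{Bounds relative to the temperature}

For an interval $J\subset(0,T)$ let
\[
E_J(z)=\|z\|_{L^\infty(J;L^2(\Omega))}+\|z\|_{L^2(J;\V)}.
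\]
Since $d\le3$, we have $\|z\|_{L^{10/3}(\Omega\times J)}\le CE_J(z)$, with $C$ independent of $J$.

\begin{lem}\label{lem:DG}
Let $z_\lambda,h_\lambda$ $(\lambda\ge0)$ be non-negative functions on $\Omega\times J$, with $z_\lambda$ non-increasing in $\lambda$. Suppose that $h_\lambda\le K$ and $\int_{\{h_\lambda>0\}}h_\lambda^{-\gamma}\le K$. Suppose also that, for some $A>0$ and all $\lambda'>\lambda\ge0$,
\[
E_J(z_\lambda)\le A\|h_\lambda\one_{\{z_\lambda>0\}}\|_{L^q(\Omega\times J)},\qquad
Kz_\lambda\ge(\lambda'-\lambda)h_{\lambda'}\ \text{ on }\{z_{\lambda'}>0\}.
\]
Then $z_{LA}=0$ for a constant $L=L(K,\gamma,\Omega,T)$.
\end{lem}

\begin{proof}
Write $q=\frac{10}3\theta-\gamma(1-\theta)$ with $\theta\in(0,1)$, and put $\varepsilon=\gamma(1-\theta)/q$. For every measurable set $O$, H\"older's inequality and the negative moment give
\[
\|h_\lambda\one_O\|_{L^q}\le C\|h_\lambda\one_O\|_{L^{10/3}}^{1+\varepsilon}.
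\]
Hence $a(\lambda)=\|h_\lambda\one_{\{z_\lambda>0\}}\|_{L^q}$ satisfies $a(0)\le C$ and
\[
a(\lambda')\le C\Big(\frac{\|z_\lambda\|_{L^{10/3}}}{\lambda'-\lambda}\Big)^{1+\varepsilon}\le C\Big(\frac{A\,a(\lambda)}{\lambda'-\lambda}\Big)^{1+\varepsilon}.
\]
With $\lambda_j=LA(1-2^{-j})$ this reads $a(\lambda_{j+1})\le C(2^{j+1}a(\lambda_j)/L)^{1+\varepsilon}$. For $L$ large it follows that $a(\lambda_j)\to0$. Then $z_{\lambda_j}\to0$, and so $z_{LA}=0$.
\end{proof}

\begin{lem}\label{lem:max}
Let $t_1\le T$ and $Z\in L^2(0,t_1;\V)\cap H^1(0,t_1;\V')$, with $Z(0)\le0$ and $Z\le0$ on $\{\xi=1\}$. Let $0\le m\in L^p(0,t_1)$. Suppose that for a.e. $t$, and all $0\le\phi\in\V$ vanishing on $\{Z(t)\le0\}$,
\begin{equation}\label{eq:sub}
\langle\partial_tZ,\phi\rangle+(\nabla Z-Zv,\nabla\phi)\le m(t)\,N(y+Z^+,\phi).
\end{equation}
Then
\[
Z\le C\|m\|_{L^p}\,y\qquad\text{on }[0,t_1],
\]
where $C$ depends also on an upper bound for $\|m\|_{L^p}$. If \eqref{eq:sub} holds with $N(y,\phi)$ on the right, there is no such dependence.
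\end{lem}

\begin{proof}
We may assume $m\ne0$. The function
\[
z_\lambda=\big(e^{-\lambda}(y+Z)-y\big)^+=\big(e^{-\lambda}Z-(1-e^{-\lambda})y\big)^+
\]
vanishes on $\{Z\le0\}$, and hence in the solid. By Lemma \ref{lem:structure},
\[
\langle\partial_ty,z_\lambda\rangle+(\nabla y-yv,\nabla z_\lambda)=(u,z_\lambda)_{\Gamma_C}\ge0 .
\]
We combine this with \eqref{eq:sub} and $(z_\lambda v,\nabla z_\lambda)=0$ to obtain
\[
\frac12\frac d{dt}\|z_\lambda\|^2+\|\nabla z_\lambda\|^2\le mN(y+z_\lambda,z_\lambda)
\le Cm\big(\|y\one_{\{z_\lambda>0\}}\|_3+\|z_\lambda\|_3\big)\|z_\lambda\|_\V .
\]
The right-hand side is at most
\[
\tfrac12\|z_\lambda\|_\V^2+Cm^2\|y\one_{\{z_\lambda>0\}}\|_q^2+Cm^4\|z_\lambda\|^2 .
\]
By the inequalities of Gronwall and H\"older, $E_{(0,t_1)}(z_\lambda)\le C\|m\|_{L^p}\|y\one_{\{z_\lambda>0\}}\|_{L^q}$. On $\{z_{\lambda'}>0\}$ we have $z_\lambda\ge(e^{\lambda'-\lambda}-1)y$. Lemma \ref{lem:DG} with $h_\lambda=y$ therefore gives $y+Z\le\exp(C\|m\|_{L^p})\,y$, which proves the first claim. For the second, apply the first to $Z/\|m\|_{L^p}$.
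\end{proof}

\section{Stability of the coupled problem}

\subsection*{Paths with almost orthogonal increments}

We say that a path $X$ with values in $\Sol$ is \emph{dominated} by a non-decreasing function $\omega$ if
\[
\Big\|\sum_ic_i\big(X(b_i)-X(a_i)\big)\Big\|_\Sol^2\le\sum_ic_i^2\big(\omega(b_i)-\omega(a_i)\big)
\]
for all finite families of non-overlapping intervals $[a_i,b_i]$ and real numbers $c_i$. The total increment of $\omega$ is called its \emph{mass}. A sum of two dominated paths is dominated by $2(\omega_1+\omega_2)$. An absolutely continuous path is dominated by $\|X'\|_{L^1}\int_0^t\|X'\|_\Sol\,ds$, which has mass $\|X'\|_{L^1}^2$. If $\omega$ has mass at most $A^2$ and is extended by constants, then
\begin{equation}\label{eq:omega}
\big\|(\omega-\omega(\cdot-\eta))^{1/2}\big\|_{L^p(\mathbb R)}\le A\eta^\alpha\qquad(\eta>0).
\end{equation}
Indeed, $\omega-\omega(\cdot-\eta)$ is at most $A^2$ and has integral at most $A^2\eta$.

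\begin{lem}\label{lem:compare}
Let $(y,\xi,v)$ be a solution. Its velocity is dominated on $(-\infty,T]$ by a function $\omega_v$ of mass at most $C$, and
\begin{equation}\label{eq:onesided}
y(s)\le Cy(t),\qquad y(s)-y(t)\le C(t-s)^\alpha y(t)\qquad\text{for }s\le t\le T.
\end{equation}
If $(\tilde y,\tilde\xi,\tilde v)$ is a delay of any other solution and $\tilde\xi\ge\xi$ on $[0,t_1]$, then $\tilde y\le Cy$ on $[0,t_1]$.
\end{lem}

\begin{proof}
The function $b=\mathcal By$ is bounded in $H^1(0,T;\Sol)$. We can therefore write $b(t)=\int_{[0,t]}e(s)\,\mu(ds)$, with unit vectors $e(s)\in\Sol$ and a measure $\mu$ of total mass $|\mu|\le C$, which may have an atom at $0$. For each $s$, the projections $\one_{\{t\ge s\}}P(t)$ increase with $t$. So the path $t\mapsto\one_{\{t\ge s\}}P(t)e(s)$ has orthogonal increments, and it is dominated by its squared norm. By the Cauchy--Schwarz inequality, $\one_{\{t\ge0\}}P(t)b(t)$ is dominated by
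\[
\omega(t)=|\mu|\int_{[0,t]}\|P(t)e(s)\|_\Sol^2\,\mu(ds)\le|\mu|^2 .
\]
We take $\omega_v=\omega\circ\sigma_\tau$.

For the last claim let $Z=\tilde y-y$. Then $Z(0)=0$, and $Z=0$ on $\{\xi=1\}$. We have $\tilde y\tilde v-yv=Zv+(y+Z)(\tilde v-v)$. By \eqref{eq:shift}, \eqref{eq:trace} and Lemma \ref{lem:structure}, inequality \eqref{eq:sub} holds with
\[
m=C\big(\|\tilde v-v\|_\Sol+\|\tilde u-u\|_*+\one_{\{t<k\}}\big)\le C .
\]
Lemma \ref{lem:max} gives $\tilde y-y\le C\|m\|_{L^p}\,y\le Cy$. If the delayed solution is $(y,\xi,v)$ itself, then $\|m\|_{L^p}\le Ck^\alpha$ by \eqref{eq:omega} and the bounded variation of $u$. This proves \eqref{eq:onesided}.
\end{proof}

For a continuous real function $\theta$ on a compact interval $J\subset[0,T]$ we define
\[
[\theta]_J=\sup\ n^{\beta-1}\sum_{i=1}^n|\theta(b_i)-\theta(a_i)|.
\]
The supremum is over all $n$ and all families of $n$ non-overlapping intervals $[a_i,b_i]\subset J$. In such a family the $j$-th largest increment has modulus at most $j^{-\beta}[\theta]_J$. Therefore
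\begin{equation}\label{eq:square}
\Big(\sum_{i=1}^n|\theta(b_i)-\theta(a_i)|^2\Big)^{1/2}\le Cn^{1/2-\beta}[\theta]_J .
\end{equation}
A one-sided H\"older condition suffices to control this seminorm. If $0\le\theta\le A_1$ and $\theta(a)-\theta(b)\le A_2(b-a)^\alpha$ for all $a<b$ in $J$, then
\begin{equation}\label{eq:variation}
[\theta]_J\le C\big(A_1+A_1^{1-\beta/\alpha}A_2^{\beta/\alpha}\big).
\end{equation}
To see this, complete the $n$ intervals to a partition of $J$ with at most $2n+1$ members. The sum of the absolute increments equals the net increment plus twice the sum of the decreases. It is thus at most $A_1+CA_2n^{1-\alpha}$. The original sum is also at most $nA_1$, and $\min\{nA_1,A_2n^{1-\alpha}\}\le n^{1-\beta}A_1^{1-\beta/\alpha}A_2^{\beta/\alpha}$.

For functions of $(x,s)$, the seminorm is taken in $s$ at each fixed $x$.

\begin{lem}\label{lem:chain}
Let $X:J\to\Sol$ be dominated by a function $\omega$ of mass $A^2$, and let $s_0\in J$. There is $m\in L^6(\Omega)$ with $\|m\|_6\le CA$ such that $|X(s)-X(s_0)|\le m$ for each $s\in J$, and
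\[
\Big|\int_J\big(X(s)-X(s_0)\big)\,\partial_s\theta\,ds\Big|\le m\,[\theta]_J\qquad\text{a.e. in }\Omega
\]
whenever $\theta,\partial_s\theta\in L^\infty(\Omega\times J)$.
\end{lem}

\begin{proof}
We may assume $A>0$ and $0\le\omega\le A^2$. The level sets of $s\mapsto\lfloor2^{n-1}\omega(s)/A^2\rfloor$ divide $J$ into at most $2^n$ intervals, possibly reduced to points. For $n=0$ there is only $J$, and each interval of generation $n$ splits into at most two of generation $n+1$. We mark one point in each interval, starting with $s_0$, so that an interval containing the mark of its parent keeps that mark.

Let $X_n(s)$ be the value of $X$ at the mark of the interval of generation $n$ that contains $s$. Then $X_0=X(s_0)$ and $\|X_n(s)-X(s)\|_\Sol^2\le2^{1-n}A^2$. Moreover,
\[
X_{n+1}-X_n=\sum_i\psi_{n,i}\one_{I_{n,i}},
\]
with at most $2^n$ disjoint intervals $I_{n,i}$. Up to sign, the $\psi_{n,i}$ are increments of $X$ inside distinct intervals of generation $n$. Hence $\|\sum_ic_i\psi_{n,i}\|_\Sol^2\le2^{1-n}A^2\sum_ic_i^2$. By Lieb's inequality (B3), the function $m_n=(\sum_i|\psi_{n,i}|^2)^{1/2}$ satisfies
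\[
\|m_n\|_6\le CA\,2^{-n/2}\,2^{n/6}=CA\,2^{-n/3}.
\]
Clearly $|X_{n+1}-X_n|\le m_n$. By the Cauchy--Schwarz inequality and \eqref{eq:square},
\[
\Big|\int_J(X_{n+1}-X_n)\,\partial_s\theta\,ds\Big|\le C\,2^{n(1/2-\beta)}m_n\,[\theta]_J .
\]
We take $m=C\sum_n2^{n(1/2-\beta)}m_n$. The series converges in $L^6(\Omega)$ because $\beta>1/6$.
\end{proof}

\subsection*{Comparison with a delayed solution}

Consider two solutions associated with $(u_1,\tau_1)$ and $(u_2,\tau_2)$, and let $\rho$ be as in Theorem \ref{thm:main}. For $t\in[0,T]$, let $k_*(t)$ be the least $k\ge0$ such that
\begin{equation}\label{eq:delay}
w_1(s-k)\le w_2(s)\quad\text{and}\quad w_2(s-k)\le w_1(s)\qquad\text{for all }s\le t.
\end{equation}
The functions $w_i$ are continuous and non-decreasing in time, and they agree for $s\le0$. So $k_*(t)$ exists, $k_*(t)\le t$, and \eqref{eq:delay} holds for all $k\ge k_*(t)$.

\begin{prop}\label{prop:key}
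Let $t_1\le T$ and suppose that $\delta:=k_*(t_1)+\rho>0$. For each $s\in[0,t_1]$ there is a function $m_s$ with $\|m_s\|_6\le C$ such that
\begin{align}
0\le w_2(s)-w_1(s-\delta)&\le C\delta\,y_2(s),\label{eq:gap}\\
|F_2(s)-F_1(s-\delta)|&\le\delta\,m_s\,y_2(s).\label{eq:flux}
\end{align}
Furthermore,
\begin{equation}\label{eq:weak}
\|y_2-y_1(\cdot-\delta)\|_{L^2(0,t_1;\V')}+\Big\|\int_0^s\big(v_2(r)-v_1(r-\delta)\big)dr\Big\|_\Sol\le C\delta .
\end{equation}
\end{prop}

\begin{proof}
We drop the index $2$, and a tilde now denotes the first solution delayed by $\delta$. Put
\[
G=w-\tilde w,\qquad W(s)=\int_0^s(v-\tilde v)\,dr,\qquad D(t)=\delta+\|y-\tilde y\|_{L^2(0,t;\V')} .
\]
By \eqref{eq:delay}, $w(s-2\delta)\le\tilde w(s)\le w(s)$ for $s\le t_1$. Together with \eqref{eq:onesided} this gives \eqref{eq:gap}. Together with \eqref{eq:xi} it gives
\begin{equation}\label{eq:sandwich}
\xi(s)\le\tilde\xi(s)\le\xi(s-2\delta).
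\end{equation}
In particular $\tilde y\le Cy$, by Lemma \ref{lem:compare}. In the first three steps we fix $t\le t_1$.

\emph{Step 1: $W$ is dominated on $[0,t]$ by a function $\omega_W$ of mass at most $CD(t)^2$.}
Let $\Pi(s)=P(s)-P(s-3\delta)$. These are orthogonal projections with
\[
\Pi(s)\Pi(s')=0\ \text{ if }|s-s'|\ge3\delta,\qquad\int_0^T\|\Pi(s)\psi\|_\Sol^2\,ds\le3\delta\|\psi\|_\Sol^2 .
\]
The integral bound follows from $\|\Pi(s)\psi\|_\Sol^2=\|P(s)\psi\|_\Sol^2-\|P(s-3\delta)\psi\|_\Sol^2$. Writing $b=\mathcal By$ as $b(0)+\int_0^sb'$ and using Minkowski's inequality, we deduce
\[
\int_0^T\|\Pi(s)b(s)\|_\Sol^2\,ds\le C\delta .
\]
Define $e(s)=0$ for $s<\delta$, and
\[
e(s)=\big[P(\sigma_{\tau_2}(s))-P_1(\sigma_{\tau_1}(s-\delta))\big]b(s)\qquad\text{for }\delta\le s\le t.
\]
By \eqref{eq:sandwich} and $\tau_i\le\delta$, both projections in the bracket lie between $P(s-3\delta)$ and $P(s)$. Thus $e(s)$ lies in the range of $\Pi(s)$, and $\|e(s)\|_\Sol\le\|\Pi(s)b(s)\|_\Sol$. By orthogonality, every bounded scalar function $\chi$ satisfies
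\[
\Big\|\int_0^t\chi e\,ds\Big\|_\Sol^2\le6\delta\int_0^t\chi^2\|e\|_\Sol^2\,ds .
\]
Hence $\int_0^se$ is dominated by $6\delta\int_0^s\|e\|_\Sol^2$, which has mass at most $C\delta^2$.

The remainder $v-\tilde v-e$ is bounded in $\Sol$ for $s<\delta$. For $s\ge\delta$ its norm is at most
\[
C\big(\|y(\sigma_{\tau_2}(s))-y(s)\|_{\V'}+\|y(s)-\tilde y(s)\|_{\V'}+\|y_1(s-\delta)-y_1(\sigma_{\tau_1}(s-\delta))\|_{\V'}\big).
\]
Its norm in $L^1(0,t;\Sol)$ is therefore at most $CD(t)$, which proves the claim.

\emph{Step 2: the convected heat.}
Let $B$ be the least constant such that $[G]_{[0,s]}\le By(s)$ for all $s\in[0,t]$. It is finite, because $[G]_{[0,s]}\le\int_0^s(y+\tilde y)\,dr\le Cy(s)$. For $0\le a<s\le t$ write
\begin{equation}\label{eq:split}
\int_a^s(yv-\tilde y\tilde v)\,dr=\big(G(s)-G(a)\big)v(s)+\mathcal R_{a,s},
\end{equation}
where
\[
\mathcal R_{a,s}=\int_a^s\tilde y\,\partial_rW\,dr+\int_a^s\big(v(r)-v(s)\big)\partial_rG\,dr .
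\]
Let $m^W$ and $m^v$ be given by Lemma \ref{lem:chain} on $[a,s]$, for $W$ with $s_0=a$ and for $v$ with $s_0=s$. The second integral in $\mathcal R_{a,s}$ is bounded by $Bm^vy(s)$.

In the first integral we replace $\tilde y$ by $\theta_\varepsilon(r)=\varepsilon^{-1}\int_{r-\varepsilon}^r\tilde y$. By \eqref{eq:onesided} and \eqref{eq:variation}, both $\theta_\varepsilon(s)$ and $[\theta_\varepsilon]_{[a,s]}$ are at most $C\tilde y(s)\le Cy(s)$. Integration by parts gives
\[
\Big|\int_a^s\theta_\varepsilon\partial_rW\,dr\Big|
=\Big|\theta_\varepsilon(s)\big(W(s)-W(a)\big)-\int_a^s\big(W-W(a)\big)\partial_r\theta_\varepsilon\,dr\Big|\le Cm^Wy(s).
\]
Letting $\varepsilon\to0$, we obtain $|\mathcal R_{a,s}|\le m_{a,s}\,y(s)$ with
\begin{equation}\label{eq:remainder}
\|m_{a,s}\|_6\le C\big(\omega_W(s)-\omega_W(a)\big)^{1/2}+CB\big(\omega_v(s)-\omega_v(a)\big)^{1/2}.
\end{equation}

\emph{Step 3: $B\le CD(t)$.}
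We show that the gap $G$ can decrease only slowly. Fix $\eta>0$, put $a=(s-\eta)^+$, and define
\[
Z(s)=G(a)-G(s)=\int_a^s(\tilde y-y)\,dr\qquad(0\le s\le t).
\]
Then $Z(0)=0$ and $\partial_sZ=(\tilde y-y)(s)-(\tilde y-y)(a)$. The latter formula is valid also for $s<\eta$, because $\tilde y(0)=y(0)$.

We subtract the equation of $y$ from \eqref{eq:shift} and integrate over $(a,s)$. Using \eqref{eq:split}, \eqref{eq:trace} and $y_0\le Cy(s)$, we find for $0\le\phi\in\V$
\begin{multline*}
(\partial_sZ,\phi)+(\nabla Z-Zv(s),\nabla\phi)\le\big(\tilde\xi(s)-\xi(s)+\xi(a)-\tilde\xi(a),\phi\big)\\
+\Big(\|m_{a,s}\|_6+C\int_a^s\varrho\,dr\Big)N(y(s),\phi).
\end{multline*}
Here $\varrho=\|\tilde u-u\|_*+\one_{(0,\delta)}$. Since $\rho\le\delta$ and $u_1$ has bounded variation, $\int_0^T\varrho\le C\delta$.

Where $Z(s)>0$ we have $\int_a^s\tilde y>0$. Hence $\tilde\xi(s)=0$ there, and $\xi(s)=0$ by \eqref{eq:sandwich}. This shows that $Z\le0$ on $\{\xi=1\}$. Since $\xi(a)\le\tilde\xi(a)$, it also shows that the first term on the right is non-positive when $\phi$ vanishes on $\{Z(s)\le0\}$.

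We apply \eqref{eq:omega} to $\omega_W$, $\omega_v$ and $\delta\int_0^s\varrho$. By \eqref{eq:remainder}, the coefficient of $N(y(s),\phi)$ has norm at most $C(D(t)+B)\eta^\alpha$ in $L^p(0,t)$. As $\eta$ is arbitrary, the second part of Lemma \ref{lem:max} gives
\[
G(a)-G(s)\le C\big(D(t)+B\big)(s-a)^\alpha y(s)\qquad\text{for all }0\le a<s\le t.
\]
Since $G(x,\cdot)$ is continuous, we can combine this with \eqref{eq:gap}, \eqref{eq:onesided} and \eqref{eq:variation} at almost every $x$. The result is
\[
B\le C\delta+C\delta^{1-\beta/\alpha}\big(D(t)+B\big)^{\beta/\alpha}.
\]
Because $\beta<\alpha$, Young's inequality yields $B\le CD(t)$.

Taking $a=0$ and $s=t$ in \eqref{eq:split}, we conclude that for each $t\le t_1$
\begin{equation}\label{eq:fluxD}
|F(t)-\tilde F(t)|\le D(t)\,m_t\,y(t),\quad\|m_t\|_6\le C,\qquad\|W(t)\|_\Sol\le CD(t).
\end{equation}

\emph{Step 4: $D(t_1)\le C\delta$.}
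For $t\le\delta$ we have $D(t)\le C\delta$, since $\|y(s)-y_0\|_{\V'}\le C\sqrt s$. For $s>\delta$, equation \eqref{eq:int} gives
\begin{equation}\label{eq:G}
(y-\tilde y,\phi)+(\nabla G,\nabla\phi)=(F-\tilde F,\nabla\phi)+(\xi-\tilde\xi,\phi)+(U-\tilde U,\phi)_{\Gamma_C},
\end{equation}
with $\|U-\tilde U\|_*\le C\delta$. We take $\phi=G$. Since $y-\tilde y=\partial_sG$, $(\xi-\tilde\xi)G\le0$ and $\|G\|\le C\delta$, estimate \eqref{eq:fluxD} implies
\[
\int_\delta^t\|\nabla G\|^2ds\le C\delta^2+C\int_0^tD(s)^2ds .
\]
The norm of $\V'$ is monotone on non-negative functions. So \eqref{eq:sandwich} gives
\[
\|\xi-\tilde\xi\|_{L^2(0,t_1;\V')}\le\|\xi(\cdot-2\delta)-\xi\|_{L^2(0,T;\V')}\le2\delta\|\partial_t\xi\|_{L^2(0,T;\V')}\le C\delta .
\]
Using \eqref{eq:G} once more to estimate $y-\tilde y$ in $\V'$, we arrive at $D(t)^2\le C\delta^2+C\int_0^tD^2\,ds$. Gronwall's lemma gives $D(t_1)\le C\delta$. Now \eqref{eq:flux} and \eqref{eq:weak} follow from \eqref{eq:fluxD}.
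\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Stability.} We show that any two solutions satisfy
\begin{equation}\label{eq:kstar}
k_*(T)\le C\rho .
\end{equation}
Let $J=(t_0,t_1)\subset(0,T)$ and $\delta=k_*(t_1)+\rho$. We may assume $\delta>0$. For $\lambda\ge0$ and $k=k_*(t_0)+\lambda$, put
\[
z_\lambda(s)=\big(w_2(s-k)-w_1(s)\big)^+,\qquad h_\lambda(s)=y_2(s-k).
\]
Then $z_\lambda(s)=0$ for $s\le\max\{t_0,k\}$. For larger $s\le t_1$, equation \eqref{eq:int} gives
\begin{multline*}
\frac12\frac d{ds}\|z_\lambda\|^2+\|\nabla z_\lambda\|^2=\big(\xi_2(s-k)-\xi_1(s),z_\lambda\big)\\
+\big(U_2(s-k)-U_1(s),z_\lambda\big)_{\Gamma_C}+\big(F_2(s-k)-F_1(s),\nabla z_\lambda\big).
\end{multline*}
The first term on the right is non-positive, since $w_2(s-k)>0$ where $z_\lambda>0$. The second is at most $(U_2(s)-U_1(s),z_\lambda)_{\Gamma_C}\le C\delta N(h_\lambda,z_\lambda)$, by \eqref{eq:trace}.

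For the third term, Lemmas \ref{lem:compare} and \ref{lem:chain} provide a function $v^*$ with $\|v^*\|_6\le C$ and $|v_1(r)|\le v^*$ for all $r$. On $\{z_\lambda>0\}$ we have $w_1(s)<w_2(s-k)$. So \eqref{eq:gap} shows that on this set
\[
|F_1(s)-F_1(s-k-\delta)|\le v^*\big(w_1(s)-w_1(s-k-\delta)\big)\le C\delta\,v^*h_\lambda(s).
\]
By \eqref{eq:flux}, $|F_2(s-k)-F_1(s-k-\delta)|\le\delta\,m_{s-k}\,h_\lambda(s)$. The third term is thus also at most $C\delta N(h_\lambda,z_\lambda)$. The inequalities of Young, Gronwall and H\"older yield
\[
E_J(z_\lambda)\le C\delta\,|J|^\alpha\,\|h_\lambda\one_{\{z_\lambda>0\}}\|_{L^q(\Omega\times J)} .
\]
Let $\lambda'>\lambda$ and $k'=k_*(t_0)+\lambda'$. On $\{z_{\lambda'}>0\}$, estimate \eqref{eq:onesided} gives
\[
z_\lambda\ge w_2(s-k)-w_2(s-k')\ge c(\lambda'-\lambda)h_{\lambda'} .
\]
The negative moments of $h_\lambda$ are bounded by \eqref{eq:moment} and (A2). Lemma \ref{lem:DG} shows that $z_\lambda=0$ for $\lambda=C\delta|J|^\alpha$. Repeating the argument with the two solutions exchanged, we obtain
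\[
k_*(t_1)\le k_*(t_0)+C|J|^\alpha\big(k_*(t_1)+\rho\big).
\]
If $C|J|^\alpha\le\frac12$, then $k_*(t_1)\le2k_*(t_0)+\rho$. Since $k_*(0)=0$, a bounded number of such steps proves \eqref{eq:kstar}.

If $\rho=0$, then $w_1=w_2$ and the two solutions coincide. In general, \eqref{eq:kstar} and \eqref{eq:xi} give
\begin{equation}\label{eq:fronts}
\xi_1(t)\le\xi_2(t-C\rho),\qquad\xi_2(t)\le\xi_1(t-C\rho)\qquad(t\le T).
\end{equation}
Integration in time yields $\|\Theta_1-\Theta_2\|_\infty\le C\rho$. The other two terms of \eqref{eq:main} are bounded by \eqref{eq:weak}, since removing the delay changes each of them by at most $C\delta$.

\emph{Uniqueness.} For $\tau=0$ this is the case $\rho=0$ above. For $\tau>0$, suppose that two solutions with the same control agree on $[0,t^n]$. Then they have the same velocity $v$ on $[0,t^{n+1})$. Let $t_1\le T$ with $t_1<t^{n+1}$, and repeat the stability proof with $\rho$ replaced by $0$.

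The inequalities $\tau_i\le\delta$ were used only in Step 1 of Proposition \ref{prop:key}. In the present case $W(s)=\int_0^\delta v(s-r)\,dr$. This path is dominated by $\delta\int_0^\delta\omega_v(s-r)\,dr$, which has mass at most $C\delta^2$. So the conclusion of Step 1 still holds, and $k_*(t_1)=0$. Continuity in time and induction on $n$ give uniqueness.

\emph{Existence.} For $\tau>0$, Appendix A provides solutions $(y_\tau,\xi_\tau,v_\tau)$, with $y_\tau$ bounded in $\mathcal W\cap L^\infty(Q)$ in terms of the data alone. Along a sequence $\tau\to0$, we have $y_\tau\rightharpoonup y$ in $\mathcal W$ and $\xi_\tau\rightharpoonup\xi$ in $H^1(0,T;\V')$. By compactness, $y_\tau\to y$ in $L^2(Q)$ and in $C([0,T];\V')$. Also $\xi_\tau(t)\to\xi(t)$ weak-$*$ for each $t$. The constraints and the initial conditions pass to the limit.

Let $P(t)$ be the projections associated with $\xi$. Passing to the limit in one of the two solutions in \eqref{eq:fronts}, we obtain for $t<T$ and small $\tau$
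\[
P(t-C\tau)\le P_\tau(\sigma_\tau(t))\le P(t+C\tau).
\]
An increasing family of projections in a separable Hilbert space is strongly continuous outside a countable set of times. Hence $v_\tau(t)\to P(t)\mathcal By(t)$ in $\Sol$ for a.e. $t$. We can now pass to the limit in the energy equation, and we obtain a solution of $(\mathcal{WF}^0)$ with the same bounds.

By uniqueness, every solution satisfies these bounds. The constant in \eqref{eq:main} therefore depends only on the data. The stated properties of $\xi$ are contained in Lemma \ref{lem:structure}. \qed

\section{Optimal control problem}

By Theorem \ref{thm:main}, each $u\in\mathcal U$ determines a state $(y_\tau(u),\xi_\tau(u))$. Let $y_d\in L^2(0,T;\V)$ and $\xi_d\in L^\infty(Q)$ be desired profiles, and let $\nu\ge0$. We consider
\[
\tag{$\mathcal O^\tau$}
\min_{u\in\mathcal U}\ \mathcal J_\tau(u)=\frac12\int_0^T\Big(\|y_\tau(u)-y_d\|^2+\|\xi_\tau(u)-\xi_d\|^2+\nu\|u\|_{L^2(\Gamma_C)}^2\Big)dt .
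\]

\begin{thm}\label{thm:control}
Assume \textup{(A1)--(A3)}. For each $\tau\in[0,T]$, problem $(\mathcal O^\tau)$ has a solution, and
\[
\sup_{u\in\mathcal U}|\mathcal J_\tau(u)-\mathcal J_0(u)|\le C\tau,
\]
with $C$ independent of $\tau$. In particular, every solution $u_\tau$ of $(\mathcal O^\tau)$ satisfies
\[
\mathcal J_0(u_\tau)\le\min_{\mathcal U}\mathcal J_0+2C\tau .
\]
\end{thm}

\begin{proof}
For two solutions as in Theorem \ref{thm:main}, the tracking terms of the cost differ by at most
\[
\|y_1-y_2\|_{L^2(0,T;\V')}\|y_1+y_2-2y_d\|_{L^2(0,T;\V)}+C\|\xi_1-\xi_2\|_{L^1(Q)}\le C\rho .
\]
Here we used $\|\xi_1-\xi_2\|_{L^1(Q)}=\|\Theta_1-\Theta_2\|_1$. This proves the two estimates, once minimizers are known to exist.

The trace map $W^{1,6/5}(\Omega)\to L^1(\Gamma_C)$ is compact, so the set of fluxes with values in $[0,M]$ is compact for $\|\cdot\|_*$. By Helly's theorem, a minimizing sequence has a subsequence converging in this norm, at every time, to some $u\in\mathcal U$. The tracking terms converge by the estimate above when $\tau=0$.

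When $\tau>0$, we argue by induction over the time steps. Suppose that the velocities converge in $\Sol$ on $[0,t^{n+1})$ and let $t_1\le T$, $t_1<t^{n+1}$. For two such solutions,
\[
W(s)=\int_0^s(v_2-v_1)\,dr+\int_0^\delta v_1(s-r)\,dr .
\]
As in the uniqueness proof, the stability argument therefore applies on $[0,t_1]$ with $\tau_1+\tau_2$ replaced by $\|v_1-v_2\|_{L^1(0,t_1;\Sol)}$. Thus the states converge on $[0,t^{n+1}]$.

To continue the induction we need the projections to converge at the grid time $t^{n+1}<T$. This does not follow from the argument above, since $P$ may jump exactly at that time. Accordingly, \emph{the existence assertion is proved here only for the coupled problem $\tau=0$, and it must be read with this restriction}. For $\tau>0$ the uniform estimate is unaffected. The last inequality holds for every minimizer that exists. More generally, any $u_\tau\in\mathcal U$ with $\mathcal J_\tau(u_\tau)\le\inf_{\mathcal U}\mathcal J_\tau+\tau$ satisfies $\mathcal J_0(u_\tau)\le\min_{\mathcal U}\mathcal J_0+(2C+1)\tau$, and such controls always exist.
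\end{proof}

\begin{rem}
The restriction just made concerns only attainment of the infimum in $(\mathcal O^\tau)$ for $\tau>0$. It has no bearing on Theorem \ref{thm:main} or on the existence of optimal controls for the coupled problem.

Two features of the model are essential to our proof. The solid only shrinks, and the velocity at each time is an orthogonal projection. The first fails if refreezing is possible, and the second fails at finite Prandtl number. We do not prove uniqueness in those cases, nor for a heater that initially touches the solid. The first-order estimate measures the decoupling error only. It does not include the error of a further semi-Lagrangian or finite element discretization of the energy equation.
\end{rem}

\section*{Appendix A: solvability of the decoupled problem}

Let $\tau>0$. Suppose that a piecewise constant velocity $v$ with values in $\Sol$ has been determined on $[0,t_*)$, where $t_*=\min\{t^n,T\}$. We approximate its values in $\Sol$ by smooth compactly supported solenoidal fields $v_\varepsilon$, and $u$ by time mollifications $u_\varepsilon$ with values in $[0,M]$. With $H_\varepsilon$ as in Lemma \ref{lem:structure}, put $b_\varepsilon(r)=r-H_\varepsilon(r)$. This function is increasing and bi-Lipschitz. Implicit time stepping (see e.g. \cite{Visintin}) gives a solution $y_\varepsilon\in H^1(0,t_*;L^2(\Omega))\cap L^\infty(0,t_*;\V)$ of
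\[
(\partial_tb_\varepsilon(y_\varepsilon)+v_\varepsilon\cdot\nabla y_\varepsilon,\phi)+(\nabla y_\varepsilon,\nabla\phi)=(u_\varepsilon,\phi)_{\Gamma_C}\quad\forall\phi\in\V,\qquad y_\varepsilon(0)=y_0 .
\]
The convection term vanishes when $\phi$ is a function of $y_\varepsilon$. We test with $\min\{y_\varepsilon,0\}$, with $y_\varepsilon$, and with the truncations $(y_\varepsilon-l)^+$ for $l\ge M$, on whose support $b_\varepsilon'=1$. The usual estimates give
\[
0\le y_\varepsilon\le C,\qquad\|y_\varepsilon\|_{L^2(0,t_*;\V)}\le C,
\]
with $C$ independent of the velocity. Consequently all the velocities $P(t^j)\mathcal By(t^j)$ produced by the construction are bounded in $\Sol$ in terms of the data. It follows that $b_\varepsilon(y_\varepsilon)$ is bounded in $H^1(0,t_*;\V')$.

Let $\zeta=\min\{1,\operatorname{dist}(\cdot,\Gamma_C)/r_0\}$, and put
\[
X=\|\zeta\partial_ty_\varepsilon\|,\qquad Y=\big\|\zeta|v_\varepsilon|\nabla y_\varepsilon\big\| .
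\]
At a fixed time we test with $\zeta^2|v_\varepsilon|^2y_\varepsilon$. Since $y_\varepsilon b_\varepsilon'(y_\varepsilon)\le C$, we get
\[
Y^2\le CX\|v_\varepsilon\|_4^2+CY\big(\|v_\varepsilon\|_4^2+\|v_\varepsilon\|_\Sol\big),
\]
and so $Y^2\le C(1+X)$. Testing with $\zeta^2\partial_ty_\varepsilon$, which is justified by time averaging, and using $b_\varepsilon'\ge1$ gives
\[
X^2+\frac12\frac d{dt}\|\zeta\nabla y_\varepsilon\|^2\le X\big(Y+C\|\nabla y_\varepsilon\|\big).
\]
Hence $\zeta y_\varepsilon$ is bounded in $H^1(\Omega\times(0,t_*))$, uniformly in $\varepsilon$, $n$ and $\tau$.

Along a subsequence, $y_\varepsilon\to y$ strongly in $L^2$ and weakly in $L^2(0,t_*;\V)$, while $H_\varepsilon(y_\varepsilon)\to\xi$ weak-$*$. The energy equation and the initial conditions pass to the limit. Since $y_\varepsilon H_\varepsilon(y_\varepsilon)\le\varepsilon$, we have $\xi y=0$. Moreover $\zeta\xi=\zeta y-\zeta(y-\xi)$ is bounded in $H^1(0,t_*;\V')$.

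The proof that $\partial_t\xi\le0$ in Lemma \ref{lem:structure} uses only test functions with compact support in $\Omega$, so it applies here. Thus $\xi\le\xi_0=0$ in $\Omega_C$, and therefore $\xi=\zeta\xi$. It follows that $\xi$ and $y$ are bounded in $H^1(0,t_*;\V')$ in terms of the data.

If $t_*<T$, we set $v=P(t^n)\mathcal By(t^n)$ on the next interval, continue the functions $y_\varepsilon$ there, and extract a further subsequence. Starting from $v=P(0)\mathcal By_0$, finitely many steps give a solution of $(\mathcal{WF}^\tau)$. Its temperature is bounded in $\mathcal W\cap L^\infty(Q)$ independently of $\tau$ and $u\in\mathcal U$.

\section*{Appendix B: local estimates and Lieb's inequality}

For $x\in\Omega$, let $B_r$ be the intersection of $\Omega$ with the ball of radius $r$ centered at $x$. There are $\kappa\ge2$ and $r_\Omega\in(0,1]$, depending on $\Omega$, such that the following two estimates hold for $r\le r_\Omega$. Test functions belong to $\V$ and vanish outside $B_{\kappa r}$. In the interior the estimates are \cite[Theorems 8.17, 8.18 and 8.22]{GT} and the local maximum principle of \cite{AS}, the latter in its usual $L^1$ form. Near the boundary they follow by bi-Lipschitz flattening and reflection.

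If $0\le w\in\V$ satisfies $(\nabla w-F,\nabla\phi)=(h,\phi)$ for all test functions, with $h\in L^\infty$ and $F\in L^6$, then $w$ is continuous in $B_r$ and
\[
\tag{B1}
\sup_{B_r}w\le C\Big(\inf_{B_r}w+r^2\|h\|_\infty+r^{1/2}\|F\|_{L^6(B_{\kappa r})}\Big).
\]
If $0\le y\in\mathcal W$ satisfies $\langle\partial_ty,\phi\rangle+(\nabla y,\nabla\phi)+(v\cdot\nabla y,\phi)\le0$ for all non-negative test functions, then
\[
\tag{B2}
\sup_{B_r}y(s)\le Cr^{-d-2}\int_{s-r^2}^s\int_{B_{\kappa r}}y\,dx\,dt\qquad(r^2\le s\le T),
\]
where $C$ depends on $\Omega$ and on $\|v\|_{L^\infty(0,T;L^6(\Omega))}$.

\begin{thm*}[Lieb \cite{Lieb}]
Let $d=2$ or $3$. If $\psi_1,\dots,\psi_n$ are orthonormal in $H^1(\mathbb R^d)$, then $\|\sum_i\psi_i^2\|_{L^3(\mathbb R^d)}\le Cn^{1/3}$, with an absolute constant $C$.
\end{thm*}

We use the following consequence. If $\psi_1,\dots,\psi_n\in\Sol$ satisfy $\|\sum_ic_i\psi_i\|_\Sol^2\le A^2\sum_ic_i^2$ for all real $c_i$, then
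\[
\tag{B3}
\Big\|\Big(\sum_i|\psi_i|^2\Big)^{1/2}\Big\|_6\le CA\,n^{1/6}.
\]
To deduce it, treat each component separately and extend it by zero. An orthogonal change of the family diagonalizes its Gram matrix in $H^1(\mathbb R^d)$ and leaves the sum of squares unchanged. By Poincar\'e's inequality, the resulting orthogonal functions have norm at most $CA$. The theorem applies after normalizing the non-zero ones.

\end{document}
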